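# An uncertainty principle for well-posed saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, an arbitrarily small linear perturbation gives a convex minimization problem on a bounded closed convex set $\epsilon$-solution sets of diameter $O(\epsilon^{1/2})$. We ask which diameters $O(\epsilon^{\beta_1})$ and $O(\epsilon^{\beta_2})$ can be secured in this way for the two players of every convex–concave game on weakly compact convex sets. It turns out that the players must share a single budget.

If their spaces have moduli of convexity of power types $q_1$ and $q_2$, every pair with $q_1\beta_1+q_2\beta_2<1$ can be secured. If the spaces contain $\ell_{q_1}^N$ and $\ell_{q_2}^N$ almost isometrically for all $N$, no pair with $q_1\beta_1+q_2\beta_2>1$ can. This settles the question, except on the dividing line, for any two infinite-dimensional UMD spaces.

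When one player acts in an infinite-dimensional Hilbert space and the other on the real line, as in a convex program with one constraint, the answer is complete: the conditions are $2\beta_1+\beta_2\le1$ and $\beta_2\le1/2$.

*MSC:* 49K40, 90C31, 49J35, 46B20

*Keywords:* Equilibrium problem; Saddle point; Well-posedness; Variational principle; Cotype

## 1. Introduction

A bifunction $f$ on $D\times D$ defines an equilibrium problem (EP), whose solutions are the points $a$ with $f(a,\cdot)\ge0$ on $D$. Bianchi, Kassay and Pini [1] study its well-posedness through the sets
$$\epsilon\text{-argmin}(EP)=\{a: f(a,b)\ge-\epsilon\ \ \forall b\},\qquad E(\epsilon)=\{a: f(a,b)\ge-\epsilon\|a-b\|\ \ \forall b\}.$$
The shrinking of the first family corresponds to $T_{opt}$-well-posedness, and that of the second to $T_{vi}$-well-posedness. The first notion treats Tykhonov well-posedness of minimization problems and of saddle point problems [2] as one property. We show that the two problems obey different laws once the speed of shrinking is measured.

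Let $X_1,X_2$ be real Banach spaces.

**Definition 1.** A *game* consists of nonempty weakly compact convex sets $D_i\subset X_i$ and a function $K:D_1\times D_2\to\mathbb R$ which is convex and lower semicontinuous in the first variable, and concave and upper semicontinuous in the second. A *tilt* is a pair $p=(x,y)\in X_1^*\times X_2^*$. We put
$$K_p(u,v)=K(u,v)-\langle x,u\rangle+\langle y,v\rangle,$$
$$P_p(u)=\max_vK_p(u,v),\qquad Q_p(v)=\min_uK_p(u,v).$$

Sion's minimax theorem [3] gives $\min P_p=\max Q_p$. The $\epsilon$-optimal strategies form the sets
$$U(p,\epsilon)=\{P_p\le\min P_p+\epsilon\},\qquad V(p,\epsilon)=\{Q_p\ge\max Q_p-\epsilon\},$$
whose diameters we denote by $d_1(p,\epsilon)$ and $d_2(p,\epsilon)$. These sets are the two projections of $\epsilon\text{-argmin}(EP)$ for the bifunction
$$f_p((u,v),(u',v'))=K_p(u',v)-K_p(u,v').$$

Qualitative results treat minimization problems and games alike. In reflexive spaces, generic tilts make both well-posed, by theorems of Stegall [4] and Kenderov [5]; see [6] for finer information on the exceptional set. Other perturbations of games, convex programs and supinf problems are considered in [7–9].

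For minimization, rates are known too. By the results of Fabian [10] and of Borwein and Preiss [11], a dense set of tilts produces quadratic growth in a Hilbert space (see also [12]). Thus either player can be given the rate $\epsilon^{1/2}$. In finite dimension, almost every tilt gives this rate to both, by the theorems of Alexandrov and Fubini. In infinite dimension the two dense sets need not meet, and we know of no earlier result on simultaneous rates.

**Definition 2.** A pair $(\beta_1,\beta_2)\in[0,\infty)^2$ is *admissible* for $(X_1,X_2)$ if, for every game, there is a dense set of tilts $p$ such that
$$d_1(p,\epsilon)=O(\epsilon^{\beta_1}),\qquad d_2(p,\epsilon)=O(\epsilon^{\beta_2}),\qquad\epsilon\downarrow0.$$
The constants may depend on the game and on $p$.

Which pairs are admissible? After the preliminaries of Section 2, we prove in Section 3 that $q_1\beta_1+q_2\beta_2<1$ is sufficient when $X_i$ has modulus of convexity of power type $q_i$ (Theorem 1).

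Section 4 contains the converse. If $X_i$ contains the spaces $\ell_{q_i}^N$ almost isometrically, there is a game with
$$d_1(p,\epsilon)^{q_1}\,d_2(p,\epsilon)^{q_2}\ge\frac{\epsilon}{\log(1/\epsilon)}$$
for all small $\epsilon$ and *all* tilts with $\|x\|,\|y\|\le1$ (Theorem 2). On any fixed range of accuracies, finite-dimensional games achieve this with an absolute constant in place of the logarithm. For two infinite-dimensional Hilbert spaces, the dividing line is therefore $\beta_1+\beta_2=1/2$.

In Section 5 we find that a single scalar multiplier already forces a trade-off against an infinite-dimensional Hilbert space. Its law is different, and we determine it including the boundary (Corollary 2). Section 6 translates the results into rates of $T_{vi}$ and Hadamard well-posedness.

Even for Hilbert spaces, two cases remain undecided: the open segment of the dividing line above, and the exact region when $\dim X_1=\infty$ and $2\le\dim X_2<\infty$.

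## 2. The value function

Put $F(x,y)=-\min P_p=-\max Q_p$. The first formula shows that $F$ is convex in $x$, and the second that it is concave in $y$. If $D_1,D_2$ lie in the balls of radius $R$ about the origin, then $F$ is $R$-Lipschitz in each variable. Define
$$\rho_1(p,r)=\sup_{\|h\|\le r}\,[F(x+h,y)+F(x-h,y)-2F(x,y)],$$
and define $\rho_2$ in the same way from $-F(x,\cdot)$.

**Lemma 1.** *For $\epsilon\ge0$, $r>0$ and $i=1,2$,*
$$d_i(p,\epsilon)\le\frac{\rho_i(p,r)+2\epsilon}{r}.$$

**Proof.** If $u\in U(p,\epsilon)$, then
$$F(x+h,y)\ge-P_p(u)+\langle h,u\rangle\ge F(x,y)+\langle h,u\rangle-\epsilon.\tag{2.1}$$
Add the corresponding inequality for $u'\in U(p,\epsilon)$ and $-h$, and take the supremum over $\|h\|\le r$. The case $i=2$ is symmetric. □

Our examples use auxiliary variables. A *model* consists of:

- compact convex sets $Z_1,Z_2$ in Hausdorff locally convex spaces;
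- a continuous convex–concave function $L$ on $Z_1\times Z_2$;
- affine maps $T_i:Z_i\to X_i$, continuous for the weak topology of $X_i$.

Its tilted payoff is $L_p(a,b)=L(a,b)-\langle x,T_1a\rangle+\langle y,T_2b\rangle$.

**Lemma 2.** *Each model induces a game on $T_1Z_1\times T_2Z_2$ for which $U(p,\epsilon)$ and $V(p,\epsilon)$ are the images of the sets of $\epsilon$-optimal strategies for $L_p$.*

**Proof.** By Sion's theorem we may define
$$K(u,v)=\min_{T_1a=u}\ \max_{T_2b=v}L(a,b)=\max_{T_2b=v}\ \min_{T_1a=u}L(a,b).$$
The first expression is convex in $u$. Its sublevel sets in $u$ are images of compact sets, so they are weakly compact. The second expression gives the required properties in $v$. Another application of Sion's theorem yields
$$P_p(u)=\max_{b\in Z_2}\ \min_{T_1a=u}L_p(a,b)=\min_{T_1a=u}\ \max_{b\in Z_2}L_p(a,b).$$
This identifies $U(p,\epsilon)$. The set $V(p,\epsilon)$ is treated likewise. □

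## 3. Well-posedness coming from uniform convexity

In this section $X_i$ has an equivalent norm with modulus of convexity of power type $q_i\in[2,\infty)$. Admissibility is invariant under renorming, so we use these norms. Write $q'$ for the exponent conjugate to $q$.

The dual norm has modulus of smoothness of power type $q_i'$. Hence (see [13]) there is a constant $C_0$ such that every $x\in X_i^*$ admits a continuous linear functional $j_x$ with
$$\|x+h\|^{q_i'}\le\|x\|^{q_i'}+j_x(h)+C_0\|h\|^{q_i'}\qquad\text{for all }h.\tag{3.1}$$

**Definition 3.** A *box* with radii $(r_1,r_2)$ is a product of closed balls of these radii in $X_1^*$ and $X_2^*$. Its *half* is the concentric box with radii $(r_1/2,r_2/2)$. It is an *$\eta$-box* if $F$ differs on it by at most $\eta$ from a continuous affine function.

If $p$ lies in the half of an $\eta$-box, then $\rho_i(p,r_i/2)\le4\eta$. By Lemma 1,
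$$d_i(p,\eta)\le12\,\eta/r_i.\tag{3.2}$$
The next lemma improves this bound for one player and loses only a constant factor for the other. Its first step is the usual smooth perturbation argument of [10,11].

**Lemma 3.** *Let $C=3+48C_0$ and $0<\delta\le1/16$. The half of an $\eta$-box with radii $(r_1,r_2)$ contains a $C\delta\eta$-box with radii $(\delta^{1/q_1'}r_1,\ \delta r_2)$. The same holds with the players interchanged.*

**Proof.** Subtract the affine function, translate, and rescale $x$, $y$ and $F$. We may then assume that the box is the product of the unit balls and that $|F|\le1$ on it.

Choose $x_0$ maximizing $F(x,0)-48\|x\|^{q_1'}$ on the unit ball up to an error $\delta$. Comparison with $x=0$ gives $48\|x_0\|^{q_1'}\le3$, so $\|x_0\|\le1/4$. For $\|h\|\le\delta^{1/q_1'}\le1/4$, inequality (3.1) gives
$$\varphi(h):=F(x_0+h,0)-F(x_0,0)-48j_{x_0}(h)\le(1+48C_0)\delta.$$
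Convexity gives $\varphi(h)\ge-\varphi(-h)$, so the same bound holds for $|\varphi(h)|$.

For $\|x\|\le1$ and $\|k\|\le\delta$, concavity gives
$$F(x,k)\ge(1-\delta)F(x,0)+\delta F(x,k/\delta)\ge F(x,0)-2\delta,$$
and then $F(x,k)\le2F(x,0)-F(x,-k)\le F(x,0)+2\delta$. Thus the box centred at $(x_0,0)$ has the required properties. □

Apply the lemma with $\delta_1$ for the first player and then with $\delta_2$ for the second. The combined effect is
$$\eta\longmapsto C^2\delta_1\delta_2\,\eta,\qquad \frac{\eta}{r_i}\longmapsto C^2\delta_i^{1/q_i}\,\frac{\eta}{r_i}.\tag{3.3}$$

**Theorem 1.** *Let $X_i$ have modulus of convexity of power type $q_i$, for $i=1,2$.*

(i) *Suppose that $D_1,D_2$ lie in the balls of radius $R\ge1$ about the origin, and let $0<\delta_1,\delta_2\le1/16$. Some tilt with $\|x\|,\|y\|\le1$ satisfies*
$$d_i(p,\delta_1\delta_2)\le24RC^2\delta_i^{1/q_i},\qquad i=1,2.$$

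(ii) *Every pair with $q_1\beta_1+q_2\beta_2<1$ is admissible.*

**Proof.** The product of the unit balls is a $2R$-box, so (i) follows from (3.2) and (3.3).

For (ii), choose $\theta_i>q_i\beta_i$ with $\theta_1+\theta_2=1$. Take $\delta$ so small that
$$\delta^{\theta_i}\le1/16,\qquad C^2\delta^{\theta_i/q_i}\le\delta^{\beta_i},\qquad i=1,2.$$
Any given box is an $\eta_0$-box for some $\eta_0>0$. Starting from it, iterate (3.3) with $\delta_i=\delta^{\theta_i}$. Each box lies in the half of its predecessor, so by completeness some $p$ lies in all the halves.

The $n$th box is an $\eta_n$-box with $\eta_n\ge\delta^n\eta_0$. Therefore (3.2) gives $d_i(p,\delta^n\eta_0)=O(\delta^{n\beta_i})$. Since $d_i(p,\cdot)$ is nondecreasing, the assertion follows. □

## 4. The uncertainty principle

For $2\le q<\infty$, we say that $X$ has property $(U_q)$ if for each $N$ it contains vectors $e_1,\dots,e_N$ with
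$$\|e_i\|\ge\tfrac12,\qquad\Big\|\sum t_ie_i\Big\|\le\Big(\sum|t_i|^q\Big)^{1/q}\quad\text{for all }t\in\mathbb R^N.$$
This holds if $X$ contains every $\ell_q^N$ almost isometrically. An infinite-dimensional space has $(U_2)$ by Dvoretzky's theorem. By the Maurey–Pisier theorem [14], it also has $(U_q)$ when $q$ is the infimum of its cotypes and is finite.

We need a finite substitute for the game in which the larger integer wins. It comes from Erdős's probabilistic argument for tournaments [15].

**Lemma 4.** *Let $\Gamma$ be a nonempty finite set and $k\in\mathbb N$. Put $I=\Gamma\times\{1,\dots,N\}$, and let $c_i$ be the first coordinate of $i\in I$. For large $N$ there is a matrix $B\in\{-1,1\}^{I\times I}$ with the following property. Whenever $I',J'\subset I$ have at most $k$ elements each and $\delta,\gamma\in\Gamma$, there are $i_0\notin I'$ and $j_0\notin J'$ such that*
$$c_{i_0}=\delta,\quad B_{i_0j}=-1\ \ (j\in J'),\qquad c_{j_0}=\gamma,\quad B_{ij_0}=1\ \ (i\in I').$$

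**Proof.** For independent uniform signs, the probability of failure is at most
$$2|\Gamma|\,(|\Gamma|N+1)^{2k}(1-2^{-k})^{N-k},$$
which tends to $0$ as $N\to\infty$. □

**Proposition 1.** *Let $X_i$ have $(U_{q_i})$, and let $0<\epsilon_0<1$. There is a model with $Z_1,Z_2$ polytopes, $L$ quadratic, $|L|\le100$ and $\sup_{Z_i}\|T_i\|\le3$, whose game satisfies*
$$d_1(p,\epsilon)^{q_1}\,d_2(p,\epsilon)^{q_2}\ge\epsilon/240$$
*whenever $\|x\|,\|y\|\le1$ and $\epsilon_0\le\epsilon\le1$.*

**Proof.** *Step 1: the model.* Let $A_0=7\cdot2^{q_1+q_2}$, and choose $\lambda=2^{-m}<\epsilon_0/(120A_0)$. Apply Lemma 4 with
$$\Gamma=\{2^l:\ l\in\mathbb Z,\ |l|\le m\},\qquad k=\lambda^{-5}.$$
Take vectors $e_i\in X_1$ and $e_i'\in X_2$, $i\in I$, as in $(U_{q_1})$ and $(U_{q_2})$. Put
$$Z_1=Z_2=\Big\{(z,\zeta):\ |\zeta_i|\le z_i\le c_i,\ \ \sum z_i\le7\Big\}.$$
We write $(z,\zeta)$ for points of $Z_1$ and $(w,\omega)$ for points of $Z_2$, and set $S=\sum z_i$ and $W=\sum w_j$. Define
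$$L(z,w)=\tfrac12S^2+\sum_{i,j}B_{ij}z_iw_j-\tfrac12W^2,$$
$$T_1(z,\zeta)=\sum_i\zeta_ic_i^{-1/q_1'}e_i,\qquad T_2(w,\omega)=\sum_j\omega_jc_j^{-1/q_2'}e_j'.$$
Whenever $|\zeta_i|\le z_i\le c_i$, we have
$$\|T_1(z,\zeta)\|^{q_1}\le\sum z_i(z_i/c_i)^{q_1-1}\le S,\tag{4.1}$$
and similarly for $T_2$. The stated bounds on $L$ and $T_i$ follow.

Fix a tilt with $\|x\|,\|y\|\le1$. We shall prove that, for all $\delta,\gamma\in\Gamma$ with $\delta\gamma\le1$,
$$d_1(p,60\delta\gamma)^{q_1}\ge\delta\qquad\text{or}\qquad d_2(p,60\delta\gamma)^{q_2}\ge\gamma.\tag{4.2}$$

*Step 2: an auxiliary saddle point.* Put
$$\xi_i=|\langle x,e_i\rangle|c_i^{-1/q_1'},\qquad\chi_j=|\langle y,e_j'\rangle|c_j^{-1/q_2'},$$
$$I'=\{i:\xi_i>\lambda^2\},\qquad J'=\{j:\chi_j>\lambda^2\}.$$
By duality, $\sum c_i\xi_i^{q_1'}\le1$. Each term with $i\in I'$ exceeds $\lambda^5$, so $|I'|\le k$. Likewise $|J'|\le k$. Let $i_0,j_0$ be given by Lemma 4.

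Define $\tilde\xi_i=\xi_i$ on $I'$, $\tilde\xi_{i_0}=16\gamma$, and $\tilde\xi_i=0$ otherwise. Define $\tilde\chi_j=\chi_j$ on $J'$, $\tilde\chi_{j_0}=16\delta$, and $\tilde\chi_j=0$ otherwise. Let $(z,w)$ be a saddle point of
$$\tilde L(z,w)=L(z,w)-\sum\tilde\xi_iz_i+\sum\tilde\chi_jw_j$$
on $\prod[0,c_i]\times\prod[0,c_j]$, with no restriction on $S$ or $W$. Set
$$a_i=S+\sum_jB_{ij}w_j,\qquad b_j=W-\sum_iB_{ij}z_i.$$
The optimality conditions give
$$z_i>0\Rightarrow a_i\le\tilde\xi_i,\qquad z_i<c_i\Rightarrow a_i\ge\tilde\xi_i,\tag{4.3}$$
and the same implications for $w_j,b_j,\tilde\chi_j$.

By (4.1), $\sum\xi_iz_i\le S^{1/q_1}$, and similarly $\sum\chi_jw_j\le W^{1/q_2}$. Consequently
$$S^2+W^2=\sum z_ia_i+\sum w_jb_j\le S^{1/q_1}+W^{1/q_2}+32\delta\gamma\le S+W+34.$$
Hence $S,W\le7$.

*Step 3: either $z_{i_0}=\delta$ or $w_{j_0}=\gamma$.* Suppose that neither holds. Put
$$s=\sum_{i\notin I'}z_i,\qquad t=\sum_{j\notin J'}w_j,\qquad\Delta=(W-t)-(S-s).$$
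By (4.3) and the choice of $i_0,j_0$,
$$16\gamma\le a_{i_0}\le s+t-\Delta,\qquad16\delta\le b_{j_0}\le s+t+\Delta.\tag{4.4}$$
In particular, $s+t\ge8(\delta+\gamma)$.

Now sum $z_ia_i$ over $i\notin I'$ and $w_jb_j$ over $j\notin J'$. The terms $B_{ij}z_iw_j$ with $i\notin I'$ and $j\notin J'$ cancel. Using (4.3) and $|B_{ij}|=1$, we obtain
$$32\delta\gamma\ge sS-s(W-t)+tW-t(S-s)=s^2+t^2-(s-t)\Delta.$$
If $s\ge t$, the first chain in (4.4) shows that the right side is at least $2t^2+16\gamma(s-t)$. Therefore
$$t\le4\sqrt{\delta\gamma}\le2(\delta+\gamma),\qquad s-t\le2\delta.$$
This gives $s+t\le6(\delta+\gamma)$, a contradiction. If $t\ge s$, the second chain gives the lower bound $2s^2+16\delta(t-s)$, and we reach the same contradiction.

*Step 4: proof of (4.2).* Let $\zeta_i=z_i\operatorname{sign}\langle x,e_i\rangle$ on $I'$, and let $\zeta_i\in[-z_i,z_i]$ be arbitrary elsewhere. Choose $\omega$ in the same way. By Step 2, $(z,\zeta)\in Z_1$ and $(w,\omega)\in Z_2$. Since $\lambda^2\le\delta\gamma$,
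$$\langle x,T_1(z,\zeta)\rangle\ge\sum\tilde\xi_iz_i-23\delta\gamma,$$
whereas every $(z',\zeta')\in Z_1$ satisfies
$$\langle x,T_1(z',\zeta')\rangle\le\sum\tilde\xi_iz_i'+7\delta\gamma.$$
The analogous estimates hold for the second player. The saddle inequalities for $\tilde L$ now give
$$\max L_p((z,\zeta),\cdot)\le\tilde L(z,w)+30\delta\gamma,\qquad\min L_p(\cdot,(w,\omega))\ge\tilde L(z,w)-30\delta\gamma.$$
So both strategies are $60\delta\gamma$-optimal.

If $z_{i_0}=\delta$, the choices $\zeta_{i_0}=\pm\delta$ have images differing by $2\delta^{1/q_1}e_{i_0}$. This gives the first alternative of (4.2). If $w_{j_0}=\gamma$, we get the second.

*Step 5: the product.* Let $\epsilon\in[\epsilon_0,1]$ and $A_i=d_i(p,\epsilon)^{q_i}$. By (4.1), $A_i\le A_0$. Let $\delta$ and $\gamma$ be the least elements of $\Gamma$ strictly greater than $A_1$ and $A_2$, respectively. Both are at most $2A_0$.

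By (4.2), we must have $60\delta\gamma>\epsilon$. Hence $\delta,\gamma>\epsilon_0/(120A_0)>\lambda$, and minimality gives $\delta\le2A_1$ and $\gamma\le2A_2$. Thus $240A_1A_2>\epsilon$. □

When the hypotheses of Theorem 1 also hold, part (i) of that theorem shows that this bound is optimal up to a constant independent of $\epsilon_0$ and of the dimension of the game. We now combine all accuracies in one game.

**Theorem 2.** *Let $X_i$ have $(U_{q_i})$, for $i=1,2$. There are a game on norm compact convex sets and a number $\epsilon_*>0$ such that*
$$d_1(p,\epsilon)^{q_1}\,d_2(p,\epsilon)^{q_2}\ge\frac{\epsilon}{\log(1/\epsilon)}$$
*whenever $\|x\|,\|y\|\le1$ and $0<\epsilon<\epsilon_*$. In particular, no pair with $q_1\beta_1+q_2\beta_2>1$ is admissible.*

**Proof.** For $n\ge1$ put $M_n=240\cdot2^{n(q_1+q_2)}$. Let $(Z_i^n,L^n,T_i^n)$ be the model of Proposition 1 for $\epsilon_0=e^{-M_{n+1}}$, and let $d_i^n$ be its diameters. Form the model
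$$Z_i=\prod_nZ_i^n,\qquad L=\sum_n2^{-n}L^n,\qquad T_i=\sum_n2^{-n}T_i^n.$$
The series converge uniformly, so the sets $T_iZ_i$ are norm compact.

We have $L_p=\sum2^{-n}L_p^n$. Thus an $\epsilon$-optimal strategy in the $n$th factor, completed by fixed optimal strategies in the other factors, is $\epsilon$-optimal. It follows that $d_i(p,\epsilon)\ge2^{-n}d_i^n(p,\epsilon)$.

For $\epsilon<e^{-M_1}$, choose $n$ with $M_n\le\log(1/\epsilon)<M_{n+1}$. Proposition 1 bounds the product from below by $\epsilon/M_n$, which proves the inequality. □

A UMD space has finite cotype. If it has cotype $q$, it has an equivalent norm with modulus of convexity of power type $q$ (see [16]). Together with the Maurey–Pisier theorem, Theorems 1 and 2 therefore yield the following.

**Corollary 1.** *Let $X_1,X_2$ be infinite-dimensional UMD spaces, and let $q_i$ be the infimum of the cotypes of $X_i$. A pair is admissible if $q_1\beta_1+q_2\beta_2<1$, and is not admissible if $q_1\beta_1+q_2\beta_2>1$.*

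For $\ell_r$ and $L_r[0,1]$ with $1<r<\infty$, the relevant index is $\max\{r,2\}$.

## 5. Problems with one multiplier

Now let $X_1=H$ be a Hilbert space and $X_2=\mathbb R$. Here Theorem 1 can be improved by applying a variational principle to an average of $F$ over $y$. Arguments of a related kind occur in the study of Fréchet differentiability [17]. In our setting, the dimension of the averaging measure decides how the accuracy is divided between the players.

We use the following result of [10,11]: for a continuous convex function $G$ on $H$, there is a dense set of points $\bar x$ at which
$$G(\bar x+h)+G(\bar x-h)-2G(\bar x)=O(\|h\|^2),\qquad h\to0.\tag{5.1}$$

**Theorem 3.** *For every $s\in[0,1]$, the pair $\big(\frac1{2+2s},\frac s{1+s}\big)$ is admissible for $(H,\mathbb R)$.*

**Proof.** Fix a nonempty open subset of $H$ and a nonempty open interval. Choose a probability measure $\pi$ with compact support in the interval such that, for some $c\ge1$,
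$$c^{-1}w^s\le\pi([y-w,y+w])\le cw^s\qquad(y\in\operatorname{supp}\pi,\ 0<w\le1).$$
One may take a Dirac measure for $s=0$, a self-similar Cantor measure for $0<s<1$, and normalized length for $s=1$. Pick $\bar x$ in the open set satisfying (5.1) for
$$G(x)=\int F(x,y)\,d\pi(y).$$

The distributional second derivative $\nu$ of $-F(\bar x,\cdot)$ is a finite positive measure. Its symmetric derivative with respect to $\pi$ is finite $\pi$-almost everywhere [18, Theorem 2.12]. Hence there are $\bar y\in\operatorname{supp}\pi$ and $M>0$ with $\nu([\bar y-w,\bar y+w])\le Mw^s$ for all $w>0$. If $\ell$ is a supporting affine function of $F(\bar x,\cdot)$ at $\bar y$, then
$$0\le\ell(y)-F(\bar x,y)\le M|y-\bar y|^{1+s}.\tag{5.2}$$
Let $p=(\bar x,\bar y)$. By (5.2), $\rho_2(p,r)\le2Mr^{1+s}$. Lemma 1 with $r=\epsilon^{1/(1+s)}$ gives the rate for $d_2$.

To treat $d_1$, fix a small $h$ and set
$$b(y)=F(\bar x+h,y)+F(\bar x-h,y)-2F(\bar x,y),$$
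$$g(y)=F(\bar x+h,y)+F(\bar x-h,y)-2\ell(y).$$
Then $b\ge0$, $g$ is concave, and $g\le b\le g+2M|y-\bar y|^{1+s}$.

Suppose that $\eta:=b(\bar y)=g(\bar y)$ is positive, and define $w$ by $2Mw^{1+s}=\eta$. Since $F$ is Lipschitz, $w\le1$ for small $h$. We have $g(\bar y\pm w)\ge-\eta$, so concavity gives
$$b(y)\ge g(y)\ge\eta/2\qquad\text{for }|y-\bar y|\le w/4.$$
Integrating and using (5.1), we get $\eta w^s=O(\|h\|^2)$. Therefore
$$\rho_1(p,r)=O\big(r^{(2+2s)/(1+2s)}\big).$$
Lemma 1 with $r=\epsilon^{(1+2s)/(2+2s)}$ gives the rate for $d_1$. □

A single example shows that all these pairs are extremal. It is the Lagrangian game for maximizing a linear functional over a convex set under one linear equality constraint.

**Theorem 4.** *If $H$ is infinite-dimensional, there is a game in $H\times\mathbb R$ such that*
$$d_1(p,\epsilon)^2\,d_2(p,\epsilon)\ge2\epsilon/3$$
*whenever $\|x\|\le1$, $|y|\le1$ and $0<\epsilon\le1$.*

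**Proof.** *Step 1: the feasible set.* Let $(e_n)$ be an orthonormal sequence. We construct points $(t,u)\in[-2,2]\times H$, with $u$ a finite combination of the $e_n$, such that any two of them, equal or not, satisfy
$$\langle u,u'\rangle+|t-t'|\le4.\tag{5.3}$$
The left side is convex and continuous in each point separately. Hence (5.3) passes from any set to its closed convex hull.

Start with $(\pm2,0)$. At each stage, take a rational convex combination $(t,u)$ of earlier points and an index $n$ greater than all indices used so far. Add the two points
$$\big(t,\ u\pm\sqrt{4-\|u\|^2}\,e_n\big).$$
Since $e_n$ is orthogonal to all earlier vectors, (5.3) is preserved. Arrange the stages so that every rational convex combination is treated infinitely often.

Let $Z_1$ be the closed convex hull of all these points. It satisfies (5.3), so $\|u\|\le2$ on $Z_1$ and $Z_1$ is weakly compact. By construction, for each $(t,u)\in Z_1$ there are $(t_k,u_k)\to(t,u)$ in norm and $n_k\to\infty$ with
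$$\big(t_k,\ u_k\pm\sqrt{4-\|u_k\|^2}\,e_{n_k}\big)\in Z_1.\tag{5.4}$$

*Step 2: the game.* Take the model with
$$Z_2=[-5,5],\qquad L((t,u),v)=-tv,\qquad T_1(t,u)=u,\qquad T_2v=v.$$
The first player minimizes $5|y-t|-\langle x,u\rangle$ over $Z_1$.

If $\|x\|\le1$ and $|y|\le3/2$, every minimizer has $t=y$. Indeed, if $t<y$, move a small fraction $\lambda$ of the way to $(2,0)$. The first term falls by at least $5\lambda/2$, and the second rises by at most $2\lambda$. The case $t>y$ is symmetric.

*Step 3: the estimate.* Fix $p$ and $\epsilon$ as in the statement, and abbreviate $d_i=d_i(p,\epsilon)$. The function $Q_p$ is $3$-Lipschitz, so $d_2\ge\epsilon/3$. Put
$$w=\frac{\epsilon}{6d_2}\le\frac12,\qquad\Delta=F(x,y)-\frac{F(x,y+w)+F(x,y-w)}2.$$
Let $v_0$ maximize $Q_p$, and let $v_\pm$ maximize $Q_p(v)\pm wv$. With $\eta=2Q_p(v_0)-Q_p(v_+)-Q_p(v_-)\ge0$, we have
$$2\Delta=w(v_+-v_-)-\eta.$$
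By concavity, both points $v_0+\frac{\epsilon}{\epsilon+\eta}(v_\pm-v_0)$ are $\epsilon$-optimal. Hence $w(v_+-v_-)\le(\epsilon+\eta)/6$, and so $\Delta<\epsilon$.

Let $(y\pm w,u_\pm)$ be optimal for the first player at the tilts $(x,y\pm w)$. Their midpoint $(y,\bar u)$ is $\Delta$-optimal at $p$. By (5.3),
$$\|\bar u\|^2\le\tfrac14\big(4+4+2(4-2w)\big)=4-w.$$
Apply (5.4) to $(y,\bar u)$. Since $\langle x,e_{n_k}\rangle\to0$ and $\Delta<\epsilon$, both points in (5.4) are eventually $\epsilon$-optimal. Thus $d_1^2\ge4w=2\epsilon/(3d_2)$. □

**Corollary 2.** *Let $H$ be an infinite-dimensional Hilbert space. A pair is admissible for $(H,\mathbb R)$ if and only if*
$$2\beta_1+\beta_2\le1\qquad\text{and}\qquad\beta_2\le\tfrac12.$$

**Proof.** Sufficiency follows from Theorem 3 with $s=\beta_2/(1-\beta_2)$. The first inequality is necessary by Theorem 4. For the second, take $K(u,v)=-v^2$ on $\{0\}\times[-1,1]$. Then $d_2(p,\epsilon)=2\sqrt\epsilon$ for $|y|\le1$ and small $\epsilon$. □

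In particular, the value function of Theorem 4 is a Lipschitz convex–concave function on $H\times\mathbb R$ whose two partial second differences are never both $O(r^2)$ at a point with $\|x\|,|y|\le1$. So the density of points satisfying (5.1) does not extend to saddle functions, even with one concave variable.

## 6. Relationship with $T_{vi}$ and Hadamard well-posedness

Give $X_1\times X_2$ the maximum norm, and give tilts the dual norm. Fix a tilt $p$ and consider the EP defined by $f_p$. Let $\sigma(t)$ be the diameter of the set of all saddle points belonging to tilts within distance $t$ of $p$. This measures Hadamard well-posedness, in the sense of [1], with the tilt as parameter.

**Proposition 2.** *Let $0<\beta<1/2$ and $\alpha=\beta/(1-\beta)$. For any game and any tilt, the following are equivalent:*

(i) $\operatorname{diam}(\epsilon\text{-argmin}(EP))=O(\epsilon^\beta)$;

(ii) $\operatorname{diam}E(\epsilon)=O(\epsilon^\alpha)$;

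(iii) $\sigma(\epsilon)=O(\epsilon^\alpha)$.

**Proof.** We have $f_p(a,b)=-f_p(b,a)$ and $f_{p+h}(a,b)=f_p(a,b)-\langle h,b-a\rangle$. Saddle points for $p+h$ therefore lie in $E(\|h\|)$, so (ii) implies (iii).

Assume (iii), and let $\bar a$ be the saddle point for $p$. Given $a$, choose a unit functional $h$ norming $a-\bar a$ and a saddle point $b$ for $p+th$. Then
$$t\big(\|a-\bar a\|-\sigma(t)\big)\le t\langle h,a-b\rangle\le-f_p(a,b).$$
For $a\in E(t/2)$, the right side is at most $\frac t2(\|a-\bar a\|+\sigma(t))$. Hence $\|a-\bar a\|\le3\sigma(t)$, which proves (ii). For $a\in\epsilon\text{-argmin}(EP)$, we get $\|a-\bar a\|\le\sigma(t)+\epsilon/t$. The choice $t=\epsilon^{1-\beta}$ proves (i).

Finally, assume (i). Let $(\bar u,\bar v)$ be the saddle point, and put
$$\Phi(h,k)=F(x+h,y+k)-F(x,y)-\langle h,\bar u\rangle+\langle k,\bar v\rangle.$$
Since $D_1,D_2$ are bounded, $d_i(p,\epsilon)\le C_1\epsilon^\beta$ for all $\epsilon\ge0$. It follows that
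$$0\le\Phi(h,0)\le\sup_{\epsilon\ge0}\big(C_1\|h\|\epsilon^\beta-\epsilon\big)=C_2\|h\|^{1+\alpha},$$
and similarly $|\Phi(0,k)|\le C_2\|k\|^{1+\alpha}$.

Let $M(r)$ be the supremum of $|\Phi|$ over $\|h\|,\|k\|\le r$. A convex or concave function $\varphi$ on $[-1,1]$ satisfies $|\varphi(1/2)|\le\frac12\sup|\varphi|+2|\varphi(0)|$. Applying this in each variable gives
$$M(r/2)\le\tfrac14M(r)+3C_2r^{1+\alpha}.$$
Since $\alpha<1$, iteration yields $M(r)=O(r^{1+\alpha})$.

If $u$ is optimal for a tilt within distance $t$ of $p$, then (2.1) at that tilt gives $\|u-\bar u\|\le2M(2t)/t$. The same holds for the second player, and (iii) follows. □

The diameter in (i) equals $\max\{d_1,d_2\}$. Taking $\beta_1=\beta_2$ in Corollaries 1 and 2, we obtain the exponents for all three notions of [1].

**Corollary 3.** (i) *In the setting of Corollary 1, the supremum of the exponents which every game attains at a dense set of tilts is $1/(q_1+q_2)$ for $T_{opt}$-well-posedness, and $1/(q_1+q_2-1)$ for $T_{vi}$ and Hadamard well-posedness.*

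(ii) *For $(H,\mathbb R)$ with $H$ an infinite-dimensional Hilbert space, the corresponding suprema are $1/3$ and $1/2$, and both are attained.*

## References

[1] M. Bianchi, G. Kassay, R. Pini, Well-posed equilibrium problems, Nonlinear Anal. 72 (2010) 460–468.

[2] E. Cavazzuti, J. Morgan, Well-posed saddle point problems, Lecture Notes in Pure Appl. Math. 86 (1983) 61–76.

[3] M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958) 171–176.

[4] C. Stegall, Optimization of functions on certain subsets of Banach spaces, Math. Ann. 236 (1978) 171–176.

[5] P.S. Kenderov, Monotone operators in Asplund spaces, C. R. Acad. Bulgare Sci. 30 (1977) 963–964.

[6] D. Preiss, L. Zajíček, Stronger estimates of smallness of sets of Fréchet nondifferentiability of convex functions, Rend. Circ. Mat. Palermo (2) Suppl. 3 (1984) 219–223.

[7] P.S. Kenderov, N.K. Ribarska, Most of the two-person zero-sum games have unique solution, Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988) 73–82.

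[8] A.D. Ioffe, R. Lucchetti, Typical convex program is very well posed, Math. Program.104 (2005) 483–499.

[9] D. Gaumont, D. Kamburova, J.P. Revalski, Generic variational principles for supinf problems with constraints, arXiv:2609.28289, 2026.

[10] M. Fabian, Lipschitz smooth points of convex functions and isomorphic characterizations of Hilbert spaces, Proc. London Math. Soc. 51 (1985) 113–126.

[11] J.M. Borwein, D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, Trans. Amer. Math. Soc. 303 (1987) 517–527.

[12] E. Matoušková, L. Zajíček, Second order differentiability and Lipschitz smooth points of convex functionals, Czechoslovak Math. J. 48 (1998) 617–640.

[13] H.-K. Xu, Inequalities in Banach spaces with applications, Nonlinear Anal. 16 (1991) 1127–1138.

[14] B. Maurey, G. Pisier, Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach, Studia Math. 58 (1976) 45–90.

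[15] P. Erdős, On a problem in graph theory, Math. Gaz. 47 (1963) 220–223.

[16] G. Pisier, Martingales in Banach Spaces, Cambridge University Press, 2016.

[17] J. Lindenstrauss, D. Preiss, J. Tišer, Fréchet Differentiability of Lipschitz Functions and Porous Sets in Banach Spaces, Princeton University Press, 2012.

[18] P. Mattila, Geometry of Sets and Measures in Euclidean Spaces, Cambridge University Press, 1995.
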